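# Lossless grid refinement in multiobjective bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Eichfelder's method for multiobjective bilevel problems discretizes the induced set, discards the dominated points and refines only around the remaining ones. We ask whether anything is lost compared with refining everywhere. The question is studied for nested equidistant grids in a fixed parametrization of the induced set by a box or by $\mathbb R^d$. If the upper level objectives are strongly convex in the $d$ parameters, with Lipschitz gradients and condition number at most $\kappa$, nothing is lost: for a stencil of radius at least $2\sqrt{\kappa d}+1$, every iteration returns exactly the non-dominated points of the full grid. This holds for any number of objectives, and the order of the radius is sharp for $d\ge2$. For two unconstrained parameters, $i$ iterations need only $O(N+i)$ lower level solves, where $N$ is the number of points returned. For non-convex problems with as many objectives as parameters, local versions of both results hold for fine grids near interior efficient points which satisfy a uniqueness condition and two second order conditions. Without the last condition, a quadratic problem defeats every fixed stencil.

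**Keywords** Multicriteria optimization · Bilevel optimization · Grid refinement · Proximity theorem · Integer programming

**Mathematics Subject Classification** 90C29 · 90C10 · 90C31

## 1 Introduction

In multiobjective bilevel optimization each feasible point of the upper level is paid for by solving a problem on the lower level. Eichfelder [5] therefore covers the set of these points, the induced set, by a coarse grid only. The points dominated on the upper level are discarded, a finer stencil is placed around each remaining point, and this is repeated. The convergence theorem in [5] concerns the initial grid. It leaves open what the refinement achieves.

The natural benchmark is the expensive alternative, namely to evaluate the whole fine grid and to filter afterwards. Can the cheap procedure return *the same set*? For this, each non-dominated point of the grid with mesh $h$ has to lie within $O(h)$ of a non-dominated point of the grid with mesh $2h$.

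With one objective such statements are known as proximity theorems. They underlie the scaling algorithms of Hochbaum and Shanthikumar [7] and of discrete convex analysis, see Moriguchi et al. [12]. For one smooth strongly convex objective it is enough to note that both grid minimizers are within $O(h)$ of the true minimizer. With two objectives this argument fails. Ondes and Hunter [13] bound the distance between the discretized and the true efficient set of a convex quadratic problem by $O(\sqrt h)$, and this order occurs on square grids (Sect. 5.1). Thus the coarse grid has to predict the spurious solutions of the fine grid much more accurately than these approximate the true ones.

Related methods have been analyzed with other aims. Dellnitz et al. [4] and Jahn [8] cover the efficient set by subdivision. For direct multisearch and front descent methods, stationarity and its complexity are studied in [1,9,10]. Efficient integer points are enumerated in [2] for linear and in [3] for convex quadratic objectives. To our knowledge, a proximity theorem between the efficient sets of two grids has not been available.

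We prove such a theorem for smooth strongly convex objectives (Theorem 3.2). Its constant does not depend on the number of objectives, and it makes the refinement lossless. For two unconstrained parameters we show in addition that the work is linear in the size of the output plus the number of iterations (Theorem 3.3). For non-convex problems with as many objectives as parameters, which includes the setting of the algorithm in [5], we obtain local versions of both results at regular efficient points (Theorem 4.3). They need a new condition on the Hessians, which cannot be omitted (Theorem 5.1).

We simplify the method of [5] in one respect. There the step lengths are recomputed from sensitivities at each point, and the meshes need not be nested. Here the parametrization is fixed and the mesh is halved, so that there is a full grid to compare with.

Section 2 contains the notations and the algorithm. The convex case is treated in Sect. 3 and the non-convex case in Sect. 4. The test problems of Sect. 5 show the limits of the results.

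## 2 Basic notations and the refinement method

We consider the optimistic bilevel problem
$$\min_{x,y}F(x,y)\quad\text{subject to}\quad x\in\Psi(y),\ \ y\in\tilde G,$$
where $F$ has $m$ components and $\Psi(y)$ is the set of efficient points of a lower level problem with objective $f(\cdot,y)$. We assume that the induced set is given as $X(P)$ with $P\subset\mathbb R^d$, and we put
$$\Phi:=F\circ X:P\to\mathbb R^m .$$
In [5] one has $d=m=2$, and the parameters are $y$ and one coordinate of the reference point of the Pascoletti–Serafini scalarization [14]. Each evaluation of $\Phi$ costs one lower level solve. Every map $\Phi$ on a box or on $\mathbb R^d$ occurs in this way: take $x\in\mathbb R$, $f(x,y)=(x,-x)$, the constraint $(x,y)\in P$ and $F=\Phi$.

Let $h_0>0$ and $h_i:=2^{-i}h_0$. Throughout, $\Phi$ is continuous, and either $P$ is a compact box with vertices in $h_0\mathbb Z^d$, or $P=\mathbb R^d$ and all $\Phi_j$ are coercive. The letters $h\le H$ denote meshes from the sequence $(h_i)$. We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for closed balls and $\#$ for cardinality. The relations $\le$ and $<$ are meant componentwise.

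A point $q$ *dominates* $p$ if $\Phi(q)\le\Phi(p)$ and $\Phi(q)\ne\Phi(p)$. The non-dominated points of a set $A$ form the set $\operatorname{Min}(A)$, and those of $P$ are called *efficient*. We put
$$P_h:=P\cap h\mathbb Z^d,\qquad E_h:=\operatorname{Min}(P_h).$$
The set $E_h$ is finite. For $p\in A\subset P_h$ there is always some $q\in\operatorname{Min}(A)$ with $\Phi(q)\le\Phi(p)$.

The following is the nested version of [5, Algorithm 2]. The stencil radius $n\in\mathbb N$ is called $n^D$ there.

**Algorithm 1**

*Step 1:* Set $M_0:=E_{h_0}$ and $i:=1$.

*Step 2:* Evaluate $\Phi$ on $A_i:=\{p\in P_{h_i}\mid \|p-q\|_\infty\le nh_i\text{ for some }q\in M_{i-1}\}$.

*Step 3:* Set $M_i:=\operatorname{Min}(A_i)$, increase $i$ by one and go to Step 2.

Iteration $i$ needs at most $(2n+1)^d\,\#M_{i-1}$ evaluations. We always have $A_i\cap E_{h_i}\subset M_i$, and $E_{h_i}\subset A_i$ implies $M_i=E_{h_i}$.

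**Definition 2.1** The algorithm is *lossless on* $N\subset P$ if $M_i\cap N=E_{h_i}\cap N$ for all $i$. A point $z\in P$ is *$h$-stable* if there is no $v\in h\mathbb Z^d$ with $z+v\in P$ and $\Phi(z+v)<\Phi(z)$.

The points of $E_h$ are $h$-stable, and efficient points are $h$-stable for every $h$. To compare the sizes of the sets $E_h$ we use a covering argument of Vitali type.

**Lemma 2.2** *Let $S\subset H\mathbb Z^d$ be finite and $\rho:=h/H$. Suppose that each $q\in S$ has a radius $r(q)\ge H$ such that $B(q,r(q))$ contains at least $c\rho\,(r(q)/h)^d$ points of $E_h$. If $U$ is the union of these balls, then*
$$\#S\le 7^dc^{-1}\rho^{d-1}\,\#(E_h\cap U).$$

*Proof* Choosing balls greedily by decreasing radius, we get disjoint balls $B(q_l,r_l)$ such that the balls $B(q_l,3r_l)$ cover $S$. The latter contain at most $(7r_l/H)^d$ points of $H\mathbb Z^d$ each. Hence $\#S\le7^d\rho^d\sum_l(r_l/h)^d$, and the sum is at most $\#(E_h\cap U)/(c\rho)$. □

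## 3 Theoretical results for convex objectives

In this section the $\Phi_j$ are differentiable and satisfy, for all $z,z+v\in P$,
$$(\nabla\Phi_j(z+v)-\nabla\Phi_j(z))\cdot v\ge|v|^2,\qquad |\nabla\Phi_j(z+v)-\nabla\Phi_j(z)|\le\kappa|v|. \tag{3.1}$$
Scaling an objective does not affect dominance, so (3.1) only says that each objective has condition number at most $\kappa$. It implies
$$\tfrac12|v|^2\le\Phi_j(z+v)-\Phi_j(z)-\nabla\Phi_j(z)\cdot v\le\tfrac\kappa2|v|^2. \tag{3.2}$$
For example, the lower level objectives $|x-By-c_k|^2$, $k=1,2$, with $c_1\neq c_2$ lead to an affine injective map $X$. Then (3.1) holds, after scaling, whenever the $F_j$ are strongly convex with Lipschitz gradients.

Midpoint arguments are a standard tool for scalar proximity theorems [12]. We combine one with a reflection, which treats all objectives at once and does not refer to the efficient set.

**Lemma 3.1** *Let $z\pm u\in P$ and $q\in P$ with $\Phi(q)\le\Phi(z+u)$. If $|q-z+u|>2\sqrt\kappa\,|u|$, then the point $r:=\frac12(q+z-u)$ satisfies $\Phi(r)<\Phi(z)$.*

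*Proof* By strong convexity and (3.2) we have for every $j$
$$\begin{aligned}\Phi_j(r)&\le\tfrac12\Phi_j(q)+\tfrac12\Phi_j(z-u)-\tfrac18|q-z+u|^2\\ &\le\tfrac12\Phi_j(z+u)+\tfrac12\Phi_j(z-u)-\tfrac18|q-z+u|^2\\ &\le\Phi_j(z)+\tfrac\kappa2|u|^2-\tfrac18|q-z+u|^2<\Phi_j(z).\qquad\square\end{aligned}$$

This yields the proximity theorem.

**Theorem 3.2** *Assume (3.1) and let $h\le h_1$. For every $p\in E_h$ there is $q\in E_{2h}$ with*
$$\|q-p\|_\infty\le(2\sqrt{\kappa d}+1)\,h.$$
*Hence Algorithm 1 is lossless on $P$ if $n\ge2\sqrt{\kappa d}+1$.*

*Proof* Put $u_k:=h$ if $p_k/h$ is odd, and $u_k:=0$ otherwise. Then $p\pm u\in P_{2h}$. Choose $q\in E_{2h}$ with $\Phi(q)\le\Phi(p+u)$. The midpoint of $q$ and $p-u$ belongs to $P_h$, so it does not dominate $p$. Lemma 3.1 gives $|q-p+u|\le2\sqrt{\kappa d}\,h$, which proves the estimate.

If $M_{i-1}=E_{h_{i-1}}$, the estimate shows $E_{h_i}\subset A_i$, and thus $M_i=E_{h_i}$. □

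Lemma 3.1 also applies to points off the grid. Let $P=\mathbb R^2$ and let $z$ be $(h/2)$-stable. Choose $u$ with $|u|\le h$ and $z+u\in h\mathbb Z^2$, and choose $q\in E_h$ with $\Phi(q)\le\Phi(z+u)$. Then $r-z=\frac12(q-z-u)\in\frac h2\mathbb Z^2$. Therefore
$$\operatorname{dist}(z,E_h)\le C_0h,\qquad C_0:=3\sqrt\kappa. \tag{3.3}$$

A lossless method could still waste work on intermediate grids with many non-dominated points. In the plane this does not happen.

**Theorem 3.3** *Assume (3.1) and $P=\mathbb R^2$. There is a constant $C$, depending only on $\kappa$, such that*
$$\#E_H\le C\Big(1+\frac hH\,\#E_h\Big)\qquad\text{for all }h\le H. \tag{3.4}$$
*Hence, for $n=\lceil2\sqrt{2\kappa}+1\rceil$, the first $i$ iterations of Algorithm 1 evaluate $\Phi$ at most $C'(i+\#M_i)$ times, where $C'$ depends only on $\kappa$.*

*Proof* The second claim follows from Theorem 3.2 by summing (3.4) over $H=h_0,\dots,h_{i-1}$ with $h=h_i$. We prove (3.4). Put $\rho:=h/H$. All constants depend only on $\kappa$.

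The efficient set $\Pi$ consists of the minimizers of the convex combinations of the $\Phi_j$. These depend continuously on the weights, so $\Pi$ is connected. It contains the minimizer $z^j$ of each $\Phi_j$.

If $\operatorname{diam}\Pi<H$, some $q_0\in P_H$ is within $2H$ of all $z^j$. By (3.2), $q_0$ dominates every point whose distance from all $z^j$ exceeds $2\sqrt\kappa H$. So $\#E_H\le C$.

Now let $\operatorname{diam}\Pi\ge H$. We verify the assumption of Lemma 2.2 for $S=E_H$. Fix $q\in E_H$ and consider the criticality measure of Fliege and Svaiter [6],
$$\tau:=\max_{|w|\le1}\min_j\big(-\nabla\Phi_j(q)\cdot w\big).$$
Let $K\ge C_0$ be a constant which is fixed in (a) below.

Suppose first that $\tau\le KH$. Choose $z\in\Pi$ with $\Phi(z)\le\Phi(q)$. Then $|z-q|\le2\tau$ by (3.2). As $\Pi$ is connected, it contains points at every distance in $[0,H/2]$ from $z$. By (3.3) each of them is within $C_0h$ of $E_h$. Hence the ball with center $q$ and radius $r(q):=(2K+1+C_0)H$ contains at least $H/(4C_0h)$ points of $E_h$, as required.

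Suppose next that $\tau>KH$. Let $e$ be a unit vector attaining $\tau$, and put
$$\varepsilon:=\frac1{16\kappa^2},\qquad\theta:=\frac1{32\kappa^2}.$$
We call $w$ a descent direction at $z$ if $\nabla\Phi_j(z)\cdot w<0$ for all $j$.

(a) *Every unit descent direction $w$ at a point of $B(q,4\tau)$ is within $\varepsilon$ of $e$ or of $-e$.* By (3.1) we have $\nabla\Phi_j(q)\cdot w\le4\kappa\tau$. Consider the triangle of all
$$v=\alpha e+\beta w,\qquad0<\alpha<\frac{\tau}{4\kappa},\quad0\le\beta\le\frac\alpha{8\kappa}.$$
Its points satisfy $\nabla\Phi_j(q)\cdot v\le-\alpha\tau/2$ and $\frac\kappa2|v|^2\le2\kappa\alpha^2<\alpha\tau/2$. So $\Phi(q+v)<\Phi(q)$. If $w$ is not within $\varepsilon$ of $\pm e$, the triangle contains a disc of radius $c\tau$ with a constant $c>0$. We fix $K\ge1/c$. Then the disc contains a point of $H\mathbb Z^2$, contrary to $q\in E_H$.

(b) *Construction of a set $Y$.* Define
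$$\tau_+(z):=\max_{|w|=1,\ |w-e|\le\varepsilon}\ \min_j\big(-\nabla\Phi_j(z)\cdot w\big).$$
This function is $\kappa$-Lipschitz, and $\tau_+(q)=\tau$. For $s\ge0$ and $|w-e|\le\varepsilon$, (3.1) gives
$$(\nabla\Phi_j(z+se)-\nabla\Phi_j(z))\cdot w\ge s-\kappa\varepsilon s\ge s/2. \tag{3.5}$$
Let $e'$ be a unit vector orthogonal to $e$, and let $|b|\le\varepsilon\tau$. The function $s\mapsto\tau_+(q+be'+se)$ has a value in $[\tau/2,3\tau/2]$ at $s=0$, and it decreases at a rate between $1/2$ and $\kappa$. Thus its values lie in $(0,\theta\rho\tau)$ on an interval of length at least $\theta\rho\tau/\kappa$, contained in $[\tau/(4\kappa),3\tau]$.

Let $Y$ be the set of all points $q+be'+se$ obtained in this way. Then $Y\subset B(q,4\tau)$, and its area is at least $2\varepsilon\theta\rho\tau^2/\kappa$.

(c) *Every $z=q+be'+se\in Y$ is $(h/2)$-stable.* Assume that $\Phi(z+v)<\Phi(z)$ for some $v\in\frac h2\mathbb Z^2$, and put $w:=v/|v|$. By (3.2) we have $\nabla\Phi_j(z)\cdot w\le-|v|/2$ for all $j$.

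Since $\tau_+(z)>0$, there is a descent direction at $z$ within $\varepsilon$ of $e$. The descent directions form a convex cone not containing $0$. If $w$ were within $\varepsilon$ of $-e$, this cone would contain a unit vector orthogonal to $e$, contrary to (a). So $|w-e|\le\varepsilon$, and therefore $|v|\le2\tau_+(z)<2\theta\rho\tau$.

The vector $v':=2v/\rho$ lies in $H\mathbb Z^2$ and satisfies $|v'|<\tau/(8\kappa^2)$. By (3.5) and (3.1),
$$\nabla\Phi_j(q)\cdot w\le\nabla\Phi_j(z)\cdot w-\frac s2+\kappa\varepsilon\tau\le-\frac\tau{16\kappa}.$$
Now (3.2) gives $\Phi(q+v')<\Phi(q)$, contrary to $q\in E_H$.

By (c) and (3.3), the discs of radius $C_0h$ around the points of $E_h\cap B(q,5\tau)$ cover $Y$. By (b) their number is at least a constant multiple of $\rho\tau^2/h^2$. So $r(q):=5\tau$ has the required property, and Lemma 2.2 gives (3.4). □

Taking $h=1$ as the final mesh, we get a result for integer programming.

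**Corollary 3.4** *Assume (3.1) on $\mathbb R^2$, and let all $\Phi_j$ have their minimizers in $B(0,R)$, where $R\ge2$. Then all $N$ non-dominated points of $\mathbb Z^2$ can be computed with $O(N+\log R)$ evaluations of $\Phi$. The constant depends on $\kappa$, but not on $m$.*

*Proof* Let $h_0$ be the power of two in $[R,2R)$. By (3.2), the origin dominates all points outside $B(0,(1+\sqrt\kappa)R)$. So Step 1 needs $O(\kappa)$ evaluations, and Theorems 3.2 and 3.3 apply. □

## 4 Theoretical results for non-convex objectives

In general $\Phi$ is not convex, even for convex data on both levels. The midpoint of two points need then not be better than either of them, and another argument is needed.

Let $P$ be compact and $m=d\ge2$. Let $\Phi$ be twice continuously differentiable near an interior point $\bar z$ of $P$, and put $Q_j:=\nabla^2\Phi_j(\bar z)$. We use three conditions.

* **(R1)** If $z\in P$ and $\Phi(z)\le\Phi(\bar z)$, then $z=\bar z$.
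* **(R2)** The kernel of $D\Phi(\bar z)$ is spanned by a unit vector $e$, and there is $\lambda>0$ with $\lambda^\top D\Phi(\bar z)=0$ and $\sum_j\lambda_je^\top Q_je>0$.
* **(R3)** There is no $\mu\ge0$, $\mu\ne0$, with $\sum_j\mu_jQ_je=0$.

Condition (R2) is the usual second order condition at a fold point of the efficient set, compare [11]. By Gordan's theorem, (R3) is equivalent to the existence of a unit vector $u$ with
$$u^\top Q_je>0\quad\text{for all }j. \tag{4.1}$$
It holds if all $e^\top Q_je$ are positive. It also holds, without any convexity, if the vectors $Q_je$ are linearly independent.

First we locate the points which dominate a point near $\bar z$.

**Lemma 4.1** *Assume (R1) and (R2). There are a constant $C$ and a $C^1$ function $t$ near $\bar z$, with $t(\bar z)=0$ and $\nabla t(\bar z)=\sum_j\lambda_jQ_je$, having the following property. Let $\varepsilon>0$ and let $z$ be sufficiently close to $\bar z$. If $v\ne0$, $z+v\in P$ and $\Phi(z+v)\le\Phi(z)$, then*
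$$|v|\le C|t(z)|\qquad\text{and}\qquad\Big|\frac v{|v|}+\operatorname{sign}(t(z))\,e\Big|\le\varepsilon.$$

*Proof* For $z$ near $\bar z$, the matrix $D\Phi(z)$ maps $e^\perp$ injectively onto a hyperplane. Choose a normal $\lambda(z)>0$ of this hyperplane, of class $C^1$ in $z$, with $\lambda(\bar z)=\lambda$. Put $t(z):=\lambda(z)^\top D\Phi(z)e$. The formulas at $\bar z$ follow from $D\Phi(\bar z)e=0$.

Let $z\to\bar z$, with $v$ as in the statement. Then $v\to0$ by (R1) and compactness. Each cluster point $w$ of $v/|v|$ satisfies $D\Phi(\bar z)w\le0$. Multiplication by $\lambda>0$ shows $D\Phi(\bar z)w=0$, so $w=\pm e$. By Taylor's formula and (R2) there is $c>0$ such that, for $z$ near $\bar z$,
$$0\ge\lambda(z)^\top\big(\Phi(z+v)-\Phi(z)\big)\ge t(z)\,(e\cdot v)+c|v|^2 .$$
This gives the bound on $|v|$ and the sign of $e\cdot v$. □

Apply the lemma to a grid point $g\in P_h$ nearest to $z$. We obtain a constant $C_1$ such that, for $z$ near $\bar z$ and small $h$,
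$$\operatorname{dist}(z,\operatorname{Min}(A))\le C_1(|t(z)|+h)\qquad\text{whenever }g\in A\subset P_h. \tag{4.2}$$

Now assume (R3) as well, and take $u$ from (4.1). By continuity there are $\varepsilon,c_0,L>0$ and a ball $B\subset P$ around $\bar z$ with the following properties. The norms of $\nabla t$ and of all $\nabla^2\Phi_j$ are at most $L$ on $B$. With the cone $\Gamma:=\{a\ne0\mid|a/|a|-u|\le\varepsilon\}$ we have
$$(\nabla\Phi_j(z+a)-\nabla\Phi_j(z))\cdot w\ge c_0|a|,\qquad t(z+a)-t(z)\ge c_0|a| \tag{4.3}$$
whenever $z,z+a\in B$, $a\in\Gamma$ and $|w-e|\le\varepsilon$. These statements and Lemma 4.1 remain true if $e,u,t$ are replaced by $-e,-u,-t$.

In the next two proofs, the distance of every constructed point from $\bar z$ is at most a constant multiple of the mesh plus the distance of the given point from $\bar z$. We can thus assume that all of them lie in $B$ and that Lemma 4.1 applies with this $\varepsilon$.

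**Lemma 4.2** *Assume (R1)–(R3). There is $C_2$ such that, for small $h$, every $h$-stable point $z$ sufficiently close to $\bar z$ is within $C_2h$ of both $E_h$ and $E_{2h}$. The neighborhood does not depend on $h$.*

*Proof* By symmetry let $t(z)\ge0$. As $\Gamma$ has interior points, there is $a\in\Gamma$ with $|a|=O(h)$ and $q:=z-a\in2h\mathbb Z^d$. If $t(q)\le0$, then $t(z)\le L|a|$, and (4.2) proves the claim.

Let $t(q)>0$. We show that $q\in E_h$, which implies $q\in E_{2h}$. Otherwise $\Phi(q+v)\le\Phi(q)$ for some $v\in h\mathbb Z^d\setminus\{0\}$. By Lemma 4.1, $-v/|v|$ is within $\varepsilon$ of $e$. Hence (4.3) gives, for all $j$,
$$\begin{aligned}\Phi_j(z+v)-\Phi_j(z)&=\Phi_j(q+v)-\Phi_j(q)+\int_0^1\big(\nabla\Phi_j(q+sv+a)-\nabla\Phi_j(q+sv)\big)\cdot v\,ds\\&\le-c_0|a||v|<0 .\end{aligned}$$
This contradicts the stability of $z$. □

We can now give the local counterpart of Theorems 3.2 and 3.3.

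**Theorem 4.3** *Assume (R1)–(R3). There are $n_0,h^*,C>0$ and neighborhoods $N'\subset N$ of $\bar z$ such that for $n\ge n_0$ and $h_0\le h^*$ the following holds.*

(a) *Algorithm 1 is lossless on $N$.*

(b) *For all $i$ we have $\sum_{k=0}^i\#(M_k\cap N')\le C\,\#(M_i\cap N)$.*

By (b), the evaluations caused by points in $N'$ amount to a bounded number per point returned in $N$.

*Proof* (a) Put $n_0:=C_2$. Choose $\delta>0$ such that Lemma 4.2 applies on $B(\bar z,2\delta)$, and let $n_0h_0\le\delta$. We claim that
$$E_{h_i}\cap B(\bar z,\delta+n_0h_i)\subset M_i\qquad\text{for all }i.$$
This is clear for $i=0$. Let $p$ belong to the left hand side for some $i\ge1$. Lemma 4.2 yields $q\in E_{h_{i-1}}$ with $|q-p|\le n_0h_i$. Then $q\in B(\bar z,\delta+n_0h_{i-1})$, and $q\in M_{i-1}$ by induction. So $p\in A_i$ and thus $p\in M_i$.

By (R1) there is a neighborhood $N\subset B(\bar z,\delta)$ such that every point dominating a point of $N$ lies in $B(\bar z,\delta)$. A point of $(M_i\cap N)\setminus E_{h_i}$ would be dominated by a point of $E_{h_i}\cap B(\bar z,\delta)\subset M_i$, which is impossible.

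(b) Let $h\le H\le h_0$ and $\rho:=h/H$. We verify the assumption of Lemma 2.2 for a point $q\in E_H$ near $\bar z$. By symmetry let $t(q)\ge0$. Put $q':=q$ if $t(q)\ge H$, and $q':=q+(H/c_0)u$ otherwise. In both cases $\tau:=t(q')\ge H$, and in the second case $\tau=O(H)$. For a small constant $\theta\le1/2$ define
$$Y:=\{q'-a\mid a\in\Gamma,\ |a|\le\tau/c_0,\ 0<t(q'-a)<\theta\rho\tau\}.$$
Along each ray of $q'-\Gamma$ the function $t$ decreases at a rate between $c_0$ and $L$. So $Y$ meets the ray in a segment of length at least $\theta\rho\tau/L$, at distance at least $\tau/(2L)$ from $q'$. The volume of $Y$ is therefore at least a constant multiple of $\rho\tau^d$.

We claim that each $z\in Y$ is within $O(h)$ of $E_h$. In the second case $t(z)=O(h)$, and (4.2) applies. In the first case it suffices, by Lemma 4.2, to show that $z$ is $h$-stable.

Assume that $\Phi(z+v)<\Phi(z)$ for some $v\in h\mathbb Z^d$. Then $\nabla\Phi_j(z)\cdot v\le\frac L2|v|^2$. By Lemma 4.1, $-v/|v|$ is within $\varepsilon$ of $e$, and the vector $v':=v/\rho\in H\mathbb Z^d$ satisfies $|v'|\le C\theta\tau$. Using (4.3) with $a=q-z$, we get
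$$\Phi_j(q+v')-\Phi_j(q)\le\nabla\Phi_j(z)\cdot v'-c_0|a||v'|+\tfrac L2|v'|^2\le|v'|\Big(LC\theta-\frac{c_0}{2L}\Big)\tau .$$
For $\theta<c_0/(2CL^2)$ this is negative for all $j$, contrary to $q\in E_H$. The claim follows.

Comparing volumes, a ball around $q$ with radius a fixed multiple of $\tau$ contains at least a constant multiple of $\rho\tau^d/h^d$ points of $E_h$. If $q$ lies in a small neighborhood $N'$ and $h^*$ is small, this ball is contained in $N$. Lemma 2.2 gives
$$\#(E_H\cap N')=O(\rho^{d-1})\,\#(E_h\cap N).$$
Now take $h=h_i$, sum over $H=h_0,\dots,h_i$ and use (a). □

By a finite covering, the theorem extends to any compact set of points satisfying (R1)–(R3).

**Remark 4.4** Condition (R3) is not needed for approximating the true efficient points. Assume only (R1) and (R2), and let $z$ be efficient and close to $\bar z$. Then $t(z)=0$, since otherwise $D\Phi(z)$ would be invertible. For small $h_0$ and $n\ge2C_1+1$, induction with (4.2) gives $\operatorname{dist}(z,M_i)\le C_1h_i$ for all $i$. Indeed, the estimate for $i-1$ puts the points of $P_{h_i}$ nearest to $z$ into $A_i$.

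## 5 Test problems

Each of the following maps $\Phi$ comes from a bilevel problem, as explained in Sect. 2.

### 5.1 Distance from the efficient set

Let $k\in\mathbb N$, $a:=(k,3k^2)$ and $\Phi(z):=\frac12(|z-a|^2,|z+a|^2)$ on $\mathbb R^2$. Then $\kappa=1$, and the efficient set is the segment $[-a,a]$. For $p:=(k,0)$, the relation $\Phi(z)\le\Phi(p)$ is equivalent to
$$2|a\cdot(z-p)|\le k^2-|z|^2.$$
This forces $|z|\le k$. If $z_2=0$, it implies $z=p$. If $z\in\mathbb Z^2$ and $z_2\ne0$, the left hand side is at least $2k^2$, which is too large. Hence $p\in E_1$, although its distance from the segment exceeds $k/2$.

Scaling by $h=1/(3k^2)$ gives problems of bounded size in which $E_h$ contains points at a distance of order $\sqrt h$ from the efficient set. By Theorem 3.2 these points are nevertheless within $4h$ of $E_{2h}$ in the maximum norm.

### 5.2 Size of the stencil

Let $d\ge2$, $\kappa\ge36$, $k:=\lfloor\frac13\sqrt{\kappa(d-1)}\rfloor$ and $A:=k^2/(d-1)\ge1$. On $\mathbb R^d$ let all objectives be equal to $\frac32g$, where
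$$g(z):=\Big(z_1-\frac k{d-1}\sum_{l\ge2}z_l\Big)^2+A\sum_{l\ge2}\Big(z_l-\frac34\Big)^2 .$$
In a suitable orthonormal basis, the quadratic part of $g$ consists of a $2\times2$ block with trace $1+2A$ and determinant $A$, and of $A$ times an identity matrix. Its eigenvalues lie in $[1/3,3A]$. Since $9A\le\kappa$, condition (3.1) holds.

We have $E_2=\{0\}$ and $E_1=\{(k,1,\dots,1)\}$. So for $h_0=2$ the algorithm is lossless only if $n\ge k$. Moreover, all points it generates satisfy $|z_1|\le2n$, while the minimizer has $z_1=3k/4$. For $n<3k/8$ it therefore does not even converge to the solution. The order $\sqrt{\kappa d}$ in Theorem 3.2 is thus needed already for one objective, and further objectives do not increase it.

### 5.3 A problem without a lossless stencil

For $\sigma\in\mathbb R$ consider on $P=[-1,1]^2$
$$\Phi_1(z):=z_2-\sigma z_1+11z_1^2,\qquad\Phi_2(z):=-z_2+\sigma z_1-10z_1^2 .$$
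As $\Phi_1+\Phi_2=z_1^2$, conditions (R1) and (R2) hold at $\bar z=0$. Condition (R3) fails because $10Q_1+11Q_2=0$.

**Theorem 5.1** *There is a dense set of values $\sigma$ for which Algorithm 1 is not lossless on any neighborhood of $0$, for any $n$ and any $h_0\in\{1,\frac12,\frac14,\dots\}$.*

*Proof* Fix $n$ and a reduced fraction $l_0/k_0$ with $k_0\ge1$. For $h\to0$ through the powers of $\frac12$ we construct slopes $\sigma\to l_0/k_0$ and points $p\to0$ such that
$$p\in E_h\qquad\text{and}\qquad\|p-q\|_\infty>nh\ \text{ for all }q\in E_{2h}. \tag{5.1}$$
A direct calculation shows that a point $z$ with $z_1=-\nu h<0$ is dominated by $z+h(k,l)$ if and only if
$$0<k<2\nu\qquad\text{and}\qquad10h(2\nu-k)\le\frac lk-\sigma\le11h(2\nu-k). \tag{5.2}$$

Put $v_0:=(k_0,l_0)$. Choose $v_1=(k_1,l_1)\in\mathbb Z^2$ with $k_1l_0-l_1k_0=1$ and $k_1=(38h)^{-1/3}+O(1)$, and put $v_2=(k_2,l_2):=2v_1-v_0$. Then $l_2/k_2-l_1/k_1=-1/(k_1k_2)$. There are $\alpha\in(0,2)$ and an odd integer $\nu$ with
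$$2\nu=22k_2-20k_1-\frac1{hk_1k_2}-21\alpha .$$
Hence $2\nu/k_1\to5$, and the two equations
$$\frac{l_1}{k_1}-\sigma=10h(2\nu-\alpha-2k_1),\qquad\frac{l_2}{k_2}-\sigma=11h(2\nu+\alpha-2k_2) \tag{5.3}$$
define the same $\sigma$. We have $\sigma\to l_0/k_0$ and $p:=(-\nu h,0)\to0$.

To see that $p\in E_h$, we use the coordinates $\xi=k/k_1$ and $\eta=(l-\sigma k)/(hk_1^2)$. By (5.3), the basis $v_1,v_0$ of $\mathbb Z^2$ tends to $(1,30),(0,38)$. The region (5.2) tends to
$$10\,\xi(5-\xi)\le\eta\le11\,\xi(5-\xi).$$
For $\xi=0,\dots,5$ this allows $\eta$ in $\{0\}$, $[40,44]$, $[60,66]$, $[60,66]$, $[40,44]$ and $\{0\}$, respectively. Among the points with $\eta\in30\xi+38\mathbb Z$, only $(0,0)$, $(2,60)$ and $(4,44)$ qualify. So for small $h$ only $2v_1$ and $2v_2$ could satisfy (5.2). Both violate it, by (5.3) and $\alpha>0$.

Now let $q\in P_{2h}$ with $\|q-p\|_\infty\le nh$, and write $q_1=-\nu'h$. As $\nu'$ is even, we have $1\le|\nu'-\nu|\le n$. Recall that $\alpha<2$ and that $2\nu-2k_1$ and $2\nu-2k_2$ tend to infinity. Hence, for small $h$, (5.3) shows that (5.2) with $\nu'$ in place of $\nu$ holds for $2v_1$ if $\nu'<\nu$, and for $2v_2$ if $\nu'>\nu$. The corresponding dominating point lies in $P_{2h}$. This proves (5.1).

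For fixed $h$ we have used only finitely many strict inequalities in $\sigma$, so (5.1) persists for nearby slopes. Thus for all $n,j\in\mathbb N$ there is an open dense set of slopes for which (5.1) holds with some $h<1/j$ and $|p|<1/j$. By Baire's theorem the intersection of these sets is dense.

Let $\sigma$ belong to this intersection, and suppose that the algorithm is lossless on a neighborhood $N$ of $0$. Choose $h=h_i$ with $i\geq1$ and $p$ as in (5.1) such that all points within $nh$ of $p$ in the maximum norm lie in $N$. Then $M_{i-1}$ contains no such point. So $p\notin A_i$, although $p\in E_{h_i}\cap N$, a contradiction. □

## 6 Conclusion and outlook

For smooth strongly convex objectives on nested grids, refining around the non-dominated points with a stencil radius of order $\sqrt{\kappa d}$ gives exactly the result of refining everywhere. For two unconstrained parameters the number of lower level solves after the initial grid is linear in the size of the output plus the number of iterations. For non-convex problems with $m=d$, both properties hold locally under (R1)–(R3), and the usual second order condition alone does not give losslessness.

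We have not proved a global cost bound for boxes or for $d\ge3$. The non-convex theory does not cover boundary points of $P$, vanishing multipliers, efficient values with several preimages, or $m\ne d$. It is also open whether a comparable statement holds for the non-nested, sensitivity controlled steps of [5].
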